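# Auxiliary Atoms in the Compilation of GZ-Aggregates: Lower Bounds and Rewritings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alviano and Leone compile propositional programs with Gelfond–Zhang aggregates into programs with stratified aggregates, using two auxiliary atoms per atom. Their rewriting is polynomial, faithful and modular, introduces no disjunction, and leaves aggregate-free rules unchanged. This paper proves that every translation with these properties needs $2n-O(\log^2 n)$ auxiliary atoms for $n$ atoms, already for COUNT and SUM aggregates with small weights. With the other properties retained, $(2-\varepsilon)n$ atoms can be reached only at exponential size. If aggregates may be arbitrary Boolean functions, the exponential bound holds even without modularity. Two new rewritings show what is gained by relaxing the requirements. If the output may contain recursive convex aggregates, no auxiliary atom is needed. If aggregate-free rules may be changed and heads have bounded size, $n$ auxiliary atoms suffice, and $n-O(\log^2 n)$ are necessary as soon as heads may have two atoms.

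## 1 Introduction

In answer set programming (ASP), an aggregate states a condition on a set of atoms, such as a bound on how many of them are true. Recursion through aggregates has several competing interpretations. Solvers usually implement the *F-stable models* of Ferraris (2011) and Faber et al. (2011). The *G-stable models* of Gelfond and Zhang (2014) are more restrictive: a rule can be applied only after all true atoms in its aggregates have been derived. For example, the rule

$$c\leftarrow \mathrm{COUNT}[\{a,b\}]\ge 1$$

derives $c$ from $a$ alone if $b$ is false, but must also wait for $b$ if $b$ is true.

Alviano and Leone (2015) gave two rewritings from G-stable to F-stable models. On a program with $n$ atoms, the first one, *rew*, adds $n$ auxiliary atoms. It may turn an instance of an NP problem into an instance of a $\Sigma^P_2$-complete one. The second one, *str*, adds $2n$ atoms and avoids this defect, because its aggregates are stratified and it introduces no disjunction. Stratification matters for another reason too: the ASP-Core standard admits only non-recursive aggregates (see Harrison and Lifschitz 2019).

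This paper determines how many of these atoms are needed. An atom $p$ in an aggregate plays two roles under G-stable semantics. It contributes to the value of the aggregate, and, if true, it becomes a premise of the rule. Rewriting *str* spends one copy of $p$ on each role. Another translation might merge the copies, encode groups of atoms together, or let the meaning of its auxiliary atoms depend on the candidate model.

The main result is that such savings are negligible. A polynomial translation with the properties of *str* listed in Definition 1 needs $2n-O(\log^2 n)$ auxiliary atoms. Saving $\varepsilon n$ atoms requires exponentially many rules, even if the input has only monotone COUNT aggregates. No complexity assumption is used, and the aggregates in the output may be arbitrary Boolean functions. A second lower bound covers compilers that process a program as a whole, provided that the aggregates in the input may be arbitrary too.

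Two rewritings complete the picture. One removes the defect of *rew* without any auxiliary atom, by producing recursive convex aggregates. The other keeps stratification and halves the number of atoms used by *str*. It also rewrites aggregate-free rules, and has linear size for heads of bounded size.

## 2 Background

The language is that of Alviano and Leone (2015), including integrity constraints.

**Syntax.** An *aggregate* $A$ is a Boolean function on the subsets of a finite set $\mathit{dom}(A)$ of atoms. A *literal* is an aggregate, or an atom preceded by zero or more occurrences of the negation symbol $\sim$. A *rule* $r$ has a head $H(r)$, which is a set of atoms read as a disjunction, and a body $B(r)$, which is a set of literals. The atoms that are members of $B(r)$ form $B^+(r)$, and $\mathit{dom}(r)$ is the union of the domains of the aggregates in $B(r)$.

A *program* $\Pi$ is a finite set of rules, and $At(\Pi)$ is its set of atoms. It is *disjunction-free* if every head has at most one atom. In the size $\|\Pi\|$, an occurrence of an aggregate $A$ counts $|\mathit{dom}(A)|$, and any other literal or head atom counts 1. A set of atoms is also used as a program consisting of facts.

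**Stable models.** A set $I$ of atoms satisfies $A$ if $A$ is true on $I\cap \mathit{dom}(A)$. Satisfaction of other literals, rules and programs is classical. The aggregate $\mathrm{COUNT}[D]\ge c$ has domain $D$ and is true in $I$ if $|I\cap D|\ge c$. For positive integer weights $w$ on $D$, the aggregate $\mathrm{SUM}[w]\ne c$ has domain $D$ and is true in $I$ if $\sum_{p\in I\cap D}w(p)\ne c$. An aggregate is *convex* if, whenever it is true in $I$ and in $K\supseteq I$, it is true in every set between them.

The reduct $F(\Pi,I)$ keeps the rules whose bodies are true in $I$ and deletes their negated literals. The reduct $G(\Pi,I)$ also replaces each aggregate $A$ by the atoms in $I\cap \mathit{dom}(A)$. A model $I$ of $\Pi$ is *F-stable*, or *G-stable*, if no proper subset of $I$ satisfies the respective reduct. These models form the sets $\mathit{FSM}(\Pi)$ and $\mathit{GSM}(\Pi)$.

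**Example 1.** Let $A_1$ be $\mathrm{COUNT}[\{a,b\}]\ge1$, and let $\Pi_1=\{a\leftarrow;\ c\leftarrow A_1;\ b\leftarrow c\}$. Its only model over these atoms is $\{a,b,c\}$, which is F-stable. It is not G-stable, because the second rule becomes $c\leftarrow a,b$ and $\{a\}$ satisfies the reduct. ■

**Stratification.** The *dependency graph* of a program has an arc from each atom of $B^+(r)\cup \mathit{dom}(r)$ to each atom of $H(r)$, for every rule $r$. Its strongly connected components are called *components*. Aggregates are *stratified* if, for each rule $r$, no component meets both $H(r)$ and $\mathit{dom}(r)$.

Alviano and Leone also draw arcs from negated literals. Omitting them only strengthens the lower bounds, and the stratified rewritings below meet both definitions.

**Translations.** Fix a set $V$ of $n$ atoms. A *translation* $tr$ maps the programs formed from some set of rules over $V$ to programs that may contain further atoms, called *auxiliary*. Write $tr(r)$ for $tr(\{r\})$.

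**Definition 1.** A translation $tr$ is

- *faithful* if $M\mapsto M\cap V$ is a bijection from $\mathit{FSM}(tr(\Pi))$ onto $\mathit{GSM}(\Pi)$;
- *modular* if $tr(\Pi\cup\Pi')=tr(\Pi)\cup tr(\Pi')$;
- *stratifying* if it is faithful and modular, $tr(\Pi)$ has stratified aggregates, and $tr(\Pi)$ is disjunction-free whenever $\Pi$ is;
- *conservative* if $tr(\Pi\cup R)=tr(\Pi)\cup R$ for every aggregate-free $R$ with $At(R)\subseteq At(\Pi)$.

A family of translations, one for each $V$, is *polynomial* if one polynomial bounds the output size in terms of $n$ and the input size.

Modularity here permits parts of a program to share auxiliary atoms, but does not require it.

For each atom $p$ of the input, rewriting *str* adds the rules

$$p'\leftarrow{\sim}p;\qquad p'\leftarrow p;\qquad p''\leftarrow{\sim\sim}p'';\qquad \leftarrow{\sim}p'',p;\qquad \leftarrow p'',{\sim}p.$$

It adds $p'$ to $B(r)$ for every $p\in \mathit{dom}(r)$, and evaluates the aggregates on the atoms $p''$. It is stratifying (Alviano and Leone 2015), and it is conservative by construction.

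## 3 Lower Bounds

Table 1 summarizes the results for modular translations. Logarithms are binary, and proofs are given in the appendices.

**Table 1.** Auxiliary atoms used by polynomial, faithful, modular translations that introduce no disjunction.

| Aggregates in the output | Conservative | Heads in the input | Sufficient | Necessary |
|---|---|---|---|---|
| convex, possibly recursive | yes | any | $0$ (Theorem 3) | $0$ |
| stratified | not required | at most $e$ atoms, for fixed $e\ge2$ | $n$ (Theorem 4) | $n-O(\log^2n)$ (Corollary 1) |
| stratified | yes | any | $2n$ (*str*) | $2n-O(\log^2n)$ (Corollary 1) |

### 3.1 Lower Bounds for Modular Translations

A small fragment of the language suffices. Let $\mathcal L_{\rm sum}$ be the finite set of negation-free rules over $V$, of size at most $14n^3$, that have either

- one or two head atoms and no aggregate, or
- one head atom and aggregates of the forms $\mathrm{COUNT}[D]\ge c$ and $\mathrm{SUM}[w]\ne c$, whose weights and bounds are natural numbers at most $52n^2$.

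Let $\mathcal L_{\rm count}$ consist of those rules that do not use SUM.

Throughout this subsection, $\mathcal L$ is one of these two sets, and $tr$ is a stratifying translation of the subsets of $\mathcal L$. Let $X$ be the set of auxiliary atoms of $tr(\mathcal L)$, and let $k=|X|$. By modularity, some program with at most $2n$ rules already has a translation with at least $\min(k,2n)$ auxiliary atoms. Let $s$ be an integer with $n\le s\le2^n$ such that every $tr(r)$ has at most $s$ rules, and put

$$\Delta=\log s\cdot\log\frac{2n}{\log s}.$$

In the lemmas, $n$ is large and $k\le2n$, since otherwise there is nothing to prove. Components are those of $tr(\mathcal L)$ on $W=V\cup X$, and $C(a)$ is the component of $a$. If $tr$ is conservative, $tr(\mathcal L)$ contains $x\leftarrow y$ for all $x,y\in V$. Then $V$ lies in one component, denoted $C_0$.

The first step is to localize instability. This is a form of splitting (Lifschitz and Turner 1994).

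**Lemma 1.** *Let $\Gamma\subseteq\Gamma'$ be any programs, and let $M$ be a model of $\Gamma$ that is not F-stable. Then $F(\Gamma,M)$ has a model $N\subsetneq M$ such that $M\setminus N$ lies in one component of $\Gamma'$.*

Nothing is known about the meaning of the auxiliary atoms. Modularity nevertheless provides counter-models that work for many rules at once.

**Definition 2.** A rule of $\mathcal L$ is *idle* in $I\subseteq V$ if it has the form $p\leftarrow p$, or has one head atom and a body false in $I$. A set $M\subseteq W$ is *admissible* if $M\models tr(r)$ for every rule $r$ idle in $M\cap V$. For admissible $M$ and $J\subsetneq I=M\cap V$, let

$$\Theta(M,J)=\{r\in\mathcal L\mid M\models tr(r),\ J\models G(\{r\},I)\}.$$

This program contains the idle rules, and $I$ is not one of its G-stable models. Hence $M$ is a model of $tr(\Theta(M,J))$ that is not F-stable. Fix a set $N(M,J)$ given by Lemma 1 for this program and $\Gamma'=tr(\mathcal L)$.

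Relative to $M$, a set $N\subseteq M$ *breaks* a rule $\rho$ with a single head atom $a$ if $M\models B(\rho)$, $B^+(\rho)\subseteq N$ and $a\in M\setminus N$.

**Lemma 2.** *If $N(M,J)$ breaks a rule of $tr(r)$, then $r\notin\Theta(M,J)$.*

A stable model could use its auxiliary atoms to store information about one particular rule. Many rules are therefore tested together. Choose $q=2^b$ with $16n\le q<32n$. Split $V$ into an atom $h$, $b$ pairs of *selector* atoms, and a set $P$ of $m=n-2b-1$ atoms. Let $S_1,\dots,S_q$ be the sets that contain exactly one selector from each pair. For $Q\subseteq P$, let $I_Q=Q\cup(V\setminus P)$.

**Lemma 3.** *Let $Q\subseteq P$. For $i\le q$, let $r_i\in\mathcal L$ be a rule $h\leftarrow S_i,\Phi_i$, where $\Phi_i$ is a set of aggregates true in $Q$ and $D_i=\mathit{dom}(r_i)\subseteq P$. Then there are an admissible $M$ with $M\cap V=I_Q$ and rules $\rho_i\in tr(r_i)$ such that, for all $i$, $M\models tr(r_i)$ and $N(M,S_i\cup(Q\cap D_i))$ breaks $\rho_i$. If $tr$ is conservative, the head of $\rho_i$ lies in $C_0$ for all but at most $k$ indices $i$.*

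The two roles of an atom can now be measured separately. For the role of a premise, take the always true aggregate $\mathrm{COUNT}[D]\ge0$, with $D$ and $Q$ random. The recursive part of the broken rule turns out to determine $D$ almost completely. It can contain few atoms of $P$, because these must all be true in $Q$. So it must describe $D$ by auxiliary atoms.

**Lemma 4.** *We have $k\ge n-O(\Delta)$. If $tr$ is conservative, then $|X\cap C_0|\ge n-O(\Delta)$.*

For the other role, note that rules with heads in $C_0$ can aggregate only over $X\setminus C_0$. If this set is small, it cannot distinguish enough interpretations. The next lemma supplies a condition that exposes this. Let $\eta=\log n$ for $\mathcal L_{\rm sum}$, and $\eta=\sqrt{n\log n}$ for $\mathcal L_{\rm count}$.

**Lemma 5.** *Let $\mathcal S$ be a set of at most $2^{12n}$ families of subsets of $P$. There are a set $\Phi$ of aggregates over $P$, with all rules $h\leftarrow S_i,\Phi$ in $\mathcal L$, and a nonempty family $\mathcal A$ of subsets of $P$ satisfying $\Phi$, with the following property. If all members of $\mathcal F\in\mathcal S$ satisfy $\Phi$, then $|\mathcal F\cap\mathcal A|\le2^{O(\eta)-m}|\mathcal A|$.*

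**Lemma 6.** *If $tr$ is conservative, then $|X\setminus C_0|\ge n-\log s-O(\eta)$.*

Lemmas 4 and 6 count disjoint sets of atoms, and $\log n\le\log s\le\Delta$. Adding the bounds gives the main result.

**Theorem 1.** *Let $tr$ be a stratifying translation of $\mathcal L_{\rm count}$ or $\mathcal L_{\rm sum}$ with $k$ auxiliary atoms and at most $s$ rules per input rule, where $n\le s\le 2^n$. Then $k\ge n-O(\Delta)$. If $tr$ is also conservative, then*

$$k\ge2n-O(\Delta)\ \text{ for }\mathcal L_{\rm sum},\qquad k\ge2n-O\bigl(\Delta+\sqrt{n\log n}\bigr)\ \text{ for }\mathcal L_{\rm count}.$$

*The implied constants are absolute.*

For polynomial $s$ we have $\Delta=O(\log^2n)$, and for $s=2^{o(n)}$ we have $\Delta=o(n)$.

**Corollary 1.** *A polynomial stratifying translation of $\mathcal L_{\rm sum}$ uses at least $n-O(\log^2n)$ auxiliary atoms, and at least $2n-O(\log^2n)$ if it is conservative. For fixed $\varepsilon>0$, a conservative stratifying translation of $\mathcal L_{\rm count}$ with at most $(2-\varepsilon)n$ auxiliary atoms maps some rule of size $O(n^3)$ to $2^{\Omega(n)}$ rules.*

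### 3.2 Lower Bounds for Whole Programs

A compiler may also inspect a whole program and choose auxiliary atoms for it alone. Without modularity, the remaining requirements lead to the following notion.

**Definition 3.** Let $At(\Pi)=V$. A program $\Gamma$ is a *replacement* for $\Pi$ if, for every aggregate-free program $R$ over $V$, the aggregates of $\Gamma\cup R$ are stratified and $M\mapsto M\cap V$ is a bijection from $\mathit{FSM}(\Gamma\cup R)$ onto $\mathit{GSM}(\Pi\cup R)$.

Thus $\mathit{str}(\Pi)$ is a replacement with $2n$ auxiliary atoms and $5n$ additional rules. The constant 2 is again optimal, although the hard programs now use randomly chosen aggregates.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. There is a negation-free, disjunction-free program with $n$ atoms and $O(n)$ rules, with arbitrary Boolean functions allowed as aggregates, for which every disjunction-free replacement with at most $(2-\varepsilon)n$ auxiliary atoms has more than $2^{cn}$ rules.*

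## 4 Compilation

Neither stratification nor conservativity can be dropped from the bound $2n-o(n)$, as two rewritings show. The first rests on a simple observation: for $J\subseteq I$, the sets $J\cap D$ and $I\cap D$ are equal exactly when they have the same cardinality.

**Definition 4 (Convex rewriting).** Program $\mathit{cvx}(\Pi)$ keeps the aggregate-free rules of $\Pi$. Every other rule $r$ is replaced by one copy for each $c=0,\dots,|\mathit{dom}(r)|$. In this copy, the aggregates are merged into one aggregate with domain $\mathit{dom}(r)$. It is true on $Y$ if $|Y|=c$ and $Y$ satisfies all aggregates of $r$.

**Example 2.** In $\Pi_1$, the rule $c\leftarrow A_1$ gives $c\leftarrow\mathrm{COUNT}[\{a,b\}]=1$, $c\leftarrow\mathrm{COUNT}[\{a,b\}]=2$, and a rule with an unsatisfiable body. Only the second of these is in the F-reduct for $\{a,b,c\}$, and $\{a\}$ satisfies it. ■

**Theorem 3.** *The translation $\mathit{cvx}$ is faithful, modular and conservative. It introduces neither auxiliary atoms nor disjunction, all its aggregates are convex, and $\|\mathit{cvx}(\Pi)\|\le(n+1)\|\Pi\|$.*

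For disjunction-free programs with polynomial-time convex aggregates, existence of an F-stable model is in NP (see Alviano and Faber 2013). So $\mathit{cvx}$ avoids the increase in complexity that motivated *str*.

The second rewriting guesses the original atoms, evaluates the aggregates on them, and moves all recursion to a single copy. It is stated for a set $Z\subseteq V$ that contains the domains of all aggregates. The choice $Z=V$ is always possible.

**Definition 5 (One-copy rewriting).** Let $p^*$ be a fresh atom $p'$ for $p\in Z$, and let $p^*=p$ otherwise. Program $\mathit{one}(\Pi)$ consists of the following rules:

1. for each $p\in Z$, the rules $p\leftarrow{\sim\sim}p$, $\ p'\leftarrow{\sim}p$ and $\leftarrow{\sim}p'$;
2. for each $r\in\Pi$ and $E\subseteq H(r)$, the rule with head $\{p^*\mid p\in E\}$ and body

$$B(r)\cup\{{\sim\sim}p\mid p\in E\}\cup\{{\sim}p\mid p\in H(r)\setminus E\}\cup\{p^*\mid p\in B^+(r)\cup \mathit{dom}(r)\}.$$

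**Example 3.** For $\Pi_1$ and $Z=\{a,b,c\}$, the rule $c\leftarrow A_1$ gives $c'\leftarrow A_1,{\sim\sim}c,a',b'$ and $\leftarrow A_1,{\sim}c,a',b'$. The only model of $\mathit{one}(\Pi_1)$ contains all six atoms. It is not F-stable, because $\{a,b,c,a'\}$ satisfies the reduct. ■

**Theorem 4.** *The translation $\mathit{one}$ is stratifying and uses $|Z|\le n$ auxiliary atoms, shared by all rules. If heads have at most $e$ atoms, then $\|\mathit{one}(\Pi)\|\le5n+2^{e+1}\|\Pi\|$.*

### 4.1 Trading Size for Atoms

A few more atoms can be saved by case distinction, so some dependence on $s$ in Theorem 1 is unavoidable.

**Theorem 5.** *For every integer $0\le t\le n$, there is a conservative stratifying translation with at most $2(n-t)$ auxiliary atoms and at most $2^t+5n$ rules per input rule. For heads of at most $e$ atoms, there is a stratifying translation with $n-t$ auxiliary atoms and at most $2^{t+e}+3n$ rules per input rule.*

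Consider conservative stratifying translations of $\mathcal L_{\rm sum}$. With $n^c$ rules per input rule, for fixed $c>1$, the largest possible saving over *str* is between $\Omega(\log n)$ and $O(\log^2n)$ atoms. Saving $\varepsilon n$ atoms, for fixed $\varepsilon\in(0,1)$, costs $2^{\Theta(n)}$ rules.

## 5 Related Work

The closest work is that of Alviano and Leone (2015), who prove the upper bounds $n$ and $2n$ for *rew* and *str* in the framework of Janhunen (2006). No lower bound on auxiliary atoms for this compilation problem appears to have been published.

Cabalar et al. (2019) express G-aggregates by propositional formulas over the original atoms, in general of exponential size. They also identify a class of aggregates on which the two semantics coincide. Rewriting $\mathit{cvx}$ exploits a coincidence of this kind, reaching it from any rule with at most $n+1$ cases. Rewriting $\mathit{one}$ combines the rules $p'\leftarrow{\sim}p$ of *rew* with the familiar device of evaluating a reduct on renamed atoms (see Janhunen and Oikarinen 2007). Alviano et al. (2015) rewrite recursive F-aggregates into monotone ones, which is a different target and may introduce disjunction.

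Definition 3 is a form of strong equivalence with hidden atoms (compare Bomanson et al. 2020). The contexts used to prove Theorem 2 come from Lifschitz et al. (2001). Lifschitz and Razborov (2006) give a conditional size bound for translating programs into formulas without new atoms. For CNF encodings of parity, Emdin et al. (2022) show that $k$ auxiliary variables force $\Omega(2^{n/(k+1)}/n)$ clauses. That bound is superpolynomial only for sublinear $k$, whereas the bounds here remain exponential for any constant factor below the number of atoms used by the linear-size rewriting.

Several standard ideas appear in the proofs. The list-size estimate in Lemma 4 is the Johnson-type argument used for direct product codes (see Impagliazzo et al. 2010). Testing many instances against a short piece of advice follows the help-bit setting of Nisan et al. (1999). The charging argument for Theorem 2 is in the style of lower bounds for Boolean sums (Mehlhorn 1979). All the versions needed are proved below.

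## 6 Conclusion

Among polynomial, conservative, stratifying translations, *str* is optimal up to $O(\log^2n)$ auxiliary atoms. Its structure is forced as well: about $n$ auxiliary atoms must lie in the component of the original atoms, and about $n$ outside it. Without conservativity, the optimal number per atom drops to one for heads of any fixed size bound of at least two. With recursive convex aggregates it drops to zero.

The gap between $\log n$ and $\log^2n$ in the second-order term remains open. For non-conservative translations of programs with unbounded heads, the results only place the optimum between $n-O(\log^2n)$ and $2n$. Translations that introduce disjunction are not covered by the lower bounds.

## Appendix A: Proofs of Section 3

### Proof of Lemma 1

Let $N_0\subsetneq M$ satisfy $F(\Gamma,M)$. Among the components that meet $M\setminus N_0$, choose a component $C$ that is not reachable from any of the others. Put $N=M\setminus(C\setminus N_0)$, so that $N_0\subseteq N\subsetneq M$.

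Suppose that $N$ violates the reduct of a rule $\rho$. Since $M\models\rho$, some head atom lies in $M\setminus N\subseteq C$. Every atom of $B^+(\rho)\cup \mathit{dom}(\rho)$ therefore has an arc into $C$. If such an atom is in $M\setminus N_0$, it is in $C$ by the choice of $C$. Hence $N$ and $N_0$ agree on these atoms. As $N_0\subseteq N$ also misses the head, $N_0$ violates the same rule, a contradiction. ∎

### Proof of Lemma 2

Let $N=N(M,J)$ break $\rho\in tr(r)$, with head $a$. Then $M\setminus N\subseteq C(a)$. By stratification, $\mathit{dom}(\rho)$ is disjoint from $C(a)$, so the aggregates of $\rho$ are true in $N$. Thus $N$ violates $F(tr(r),M)$, whereas it satisfies $F(tr(\Theta(M,J)),M)$. ∎

### Proof of Lemma 3

Write $I=I_Q$ and $J_i=S_i\cup(Q\cap D_i)$. Let $\Pi'$ consist of

- the rules idle in $I$, and $r_1,\dots,r_q$;
- the rules $p\leftarrow S_i$, for all $i$ and $p\in Q\cap D_i$;
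- the rules $p\leftarrow h$, for all $p\in I$.

Let $R$ contain $y\vee z\leftarrow$ for each pair $\{y,z\}$ of selectors, and let $\Pi=\Pi'\cup R$.

The set $I$ is a model of $\Pi$. A subset of $I$ satisfying $G(\Pi,I)$ contains some $S_i$, hence $J_i$, hence $h$, and hence $I$. So $I$ is G-stable, and $tr(\Pi)$ has an F-stable model $M$ with $M\cap V=I$. By modularity, $M$ is admissible and satisfies every $tr(r_i)$.

The set $J_i$ contains neither $h$ nor any $S_j$ with $j\ne i$. Therefore

$$\Pi\setminus\{r_i\}\subseteq\Theta(M,J_i).\tag{1}$$

Since $M$ is F-stable, $N_i=N(M,J_i)$ violates the reduct of a rule $\rho_i\in tr(\Pi)$. By (1), $\rho_i\in tr(r_i)$. This rule is disjunction-free and satisfied by $M$, so $N_i$ breaks it.

Now let $tr$ be conservative. Since $At(\Pi')=V$, we have $tr(\Pi)=tr(\Pi')\cup R$, and $tr(\Pi')$ is disjunction-free. For each component $C\ne C_0$, perform the following process, starting with $N=M\setminus C$.

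The set $N$ contains $I$ and thus satisfies $R$. As long as $N\ne M$, stability of $M$ implies that $N$ breaks a rule $\rho\in tr(\Pi')$. Add the head of $\rho$ to $N$, and *mark* one rule $r\in\Pi'$ with $\rho\in tr(r)$. Each step adds a new atom of $C\subseteq X$, so at most $k$ rules are marked over all components.

Suppose that the head of $\rho_i$ lies in $C\ne C_0$. Then $M\setminus N_i\subseteq C$. Consider the first step of the process for $C$ that adds an atom outside $N_i$. The set built before this step is contained in $N_i$, so $N_i$ also breaks the rule used in the step. By Lemma 2 and (1), the rule marked in this step is $r_i$. The rules $r_i$ are distinct, so there are at most $k$ such indices. ∎

### Proof of Lemma 4

Let $C^*=C_0$ if $tr$ is conservative, and $C^*=W$ otherwise. Put

$$x=|C^*\cap X|,\qquad \theta=\frac1{8s},\qquad d=\lceil2\log(8s)\rceil,\qquad \beta=\sum_{j\le d}\binom nj .$$

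Thus $2^{-d}\le\theta^2$. Also $\log\beta=O(\Delta)$, since $\beta\le(en/d)^d$ if $d\le n$, and $\beta\le2^d$ otherwise. It suffices to show $x\ge n-O(\Delta)$.

For $D\subseteq P$, let $r_{i,D}$ be the rule $h\leftarrow S_i,\mathrm{COUNT}[D]\ge0$. The *core* of a rule $\rho$ with a single head atom $a$ is the pair $(a,B^+(\rho)\cap C(a))$. Let $\mathcal K$ be the set of pairs $(a,B)$ with $a\in C^*$, $B\subseteq C^*$ and $|B\cap P|\le d$. Then

$$|\mathcal K|\le3n\,\beta\,2^{x+n-m}.\tag{2}$$

Let $\mathcal K(i,D)$ consist of the members of $\mathcal K$ that are cores of rules of $tr(r_{i,D})$. It has at most $s$ elements.

Let $M$ be admissible with $M\cap V=I_Q$, and let $\kappa=(a,B)\in\mathcal K$. Define $\mathit{dec}(M,i,\kappa)$ as the intersection of all $E\subseteq Q$ such that

$$a\in M\setminus N(M,S_i\cup E)\quad\text{and}\quad B\subseteq N(M,S_i\cup E),\tag{3}$$

or as $Q$ if there is none. Call $(i,D)$ a *hit* for $M$ if $\mathit{dec}(M,i,\kappa)=Q\cap D$ for some $\kappa\in\mathcal K(i,D)$.

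Choose $Q,D_1,\dots,D_q\subseteq P$ uniformly and independently. Let $T$ be the maximum, over admissible $M$ with $M\cap V=I_Q$, of the number of $i$ for which $(i,D_i)$ is a hit for $M$.

*Step 1: there are many hits.* Apply Lemma 3 to the rules $r_{i,D_i}$, obtaining $M$ and the rules $\rho_i$. Suppose that the core $(a,B)$ of $\rho_i$ is in $\mathcal K$. The set $E=Q\cap D_i$ satisfies (3).

Conversely, let $E$ satisfy (3). Then $N(M,S_i\cup E)$ agrees with $M$ outside $C(a)$, so it breaks $\rho_i$. Since $M\models tr(r_{i,D_i})$, Lemma 2 shows that $S_i\cup E$ violates the G-reduct of $r_{i,D_i}$. This means $E\supseteq Q\cap D_i$. Hence $(i,D_i)$ is a hit for $M$.

The core can fail to be in $\mathcal K$ in two ways.

- Its head is outside $C^*$. This happens for at most $k\le q/8$ indices.
- Some rule of $tr(r_{i,D_i})$ has more than $d$ atoms of $P$ in its positive body, all belonging to $Q$. For each $i$, this has probability at most $s2^{-d}\le1/8$.

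Therefore

$$\mathbb E[T]\ge3q/4.\tag{4}$$

*Step 2: the choice of $M$ helps little.* For fixed $Q$ and $i$, let $M_{i,Q}$ maximize the probability over uniform $D$ that $(i,D)$ is a hit, among admissible $M$ with $M\cap V=I_Q$. Let $\pi_i(Q)$ be this probability.

For fixed $Q$ there are at most $2^k$ such sets $M$. For each of them, the events that $(i,D_i)$ is a hit are independent. Hence

$$\mathbb E[2^T\mid Q]\le2^k\prod_i(1+\pi_i(Q)).$$

Jensen's inequality and $\log(1+z)\le3z/2$ give

$$\mathbb E[T]\le\frac q8+\frac32\sum_i\mathbb E[\pi_i(Q)].\tag{5}$$

*Step 3: one core serves few sets $D$.* Call $D$ *close* to a function $f:2^P\to2^P$ if $\Pr_Q[f(Q)=Q\cap D]\ge\theta$. If $D$ and $D'$ differ in more than $d$ atoms, then $\Pr_Q[Q\cap D=Q\cap D']\le\theta^2/2$.

Suppose that $2/\theta$ close sets differ pairwise in more than $d$ atoms. Inclusion–exclusion then gives

$$1\ge2-\binom{2/\theta}{2}\frac{\theta^2}{2}>1,$$

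which is impossible. So a maximal family of close sets with this separation has fewer than $16s$ members. Every close set differs from one of them in at most $d$ atoms. Thus at most $16s\beta$ sets are close to $f$.

Apply this to the functions $f_{i,\kappa}(Q)=\mathit{dec}(M_{i,Q},i,\kappa)$, for $\kappa\in\mathcal K$. If $D$ is close to none of them, then $(i,D)$ is a hit for $M_{i,Q}$ with probability at most $s\theta=1/8$ over $Q$. Consequently

$$\mathbb E[\pi_i(Q)]\le\frac18+16s\beta|\mathcal K|2^{-m}.$$

If the last term were at most $1/8$, then (5) would give $\mathbb E[T]\le q/2$, contradicting (4). So $128s\beta|\mathcal K|>2^m$. By (2),

$$x>2m-n-\log(384ns\beta^2)=n-O(\Delta).\qquad∎$$

### Proof of Lemma 5

*The case $\mathcal L_{\rm sum}$.* Let $\mu=52n$. A random *test* consists of independent uniform weights $w(p)\in\{1,\dots,\mu\}$ for $p\in P$, and an independent uniform $c\in\{0,\dots,\mu-1\}$. It rejects $Q$ if $\sum_{p\in Q}w(p)\equiv c\pmod\mu$. Passing the test is expressed by the $m+1$ aggregates $\mathrm{SUM}[w]\ne c+j\mu$, for $0\le j\le m$.

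Each set is rejected with probability $1/\mu$. For two distinct sets, the difference of their weights is uniform modulo $\mu$, so rejections are pairwise independent. In a family with at least $2\mu$ members, the number of rejected sets has mean at least 2 and variance at most its mean. By Chebyshev's inequality, the whole family passes with probability at most $1/2$.

Let $\Phi$ express $13n$ independent tests, and let $\mathcal A$ be the family of sets that pass them all. The rules $h\leftarrow S_i,\Phi$ have size $1+b+13nm(m+1)\le14n^3$ at most, so they are in $\mathcal L_{\rm sum}$.

The expected fraction of rejected sets is at most $1/4$. Hence $|\mathcal A|\ge2^{m-1}$ with probability at least $1/2$. The probability that some family of $\mathcal S$ with at least $2\mu$ members is contained in $\mathcal A$ is at most $2^{12n-13n}<1/2$. For some choice of tests, therefore, every $\mathcal F\in\mathcal S$ contained in $\mathcal A$ has fewer than $2\mu\le4\mu2^{-m}|\mathcal A|$ members.

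*The case $\mathcal L_{\rm count}$.* Let $j=\lceil\sqrt{n/\log n}\,\rceil$ and $u=\lceil13n/j\rceil$. A *slice* consists of all members of a given cardinality in some family of $\mathcal S$. There are fewer than $2^{13n}$ slices.

If a slice has more than $2^u$ members, the differences of their characteristic vectors span at least $u$ dimensions over $\mathrm{GF}(2)$. For uniform $D\subseteq P$, the parity of $|Q\cap D|$ is then constant on the slice with probability at most $2^{-u}$. By a union bound, there are $D_1,\dots,D_j\subseteq P$ such that the vector $(|Q\cap D_1|,\dots,|Q\cap D_j|)$ is not constant on any slice with more than $2^u$ members.

Let $(c,c_1,\dots,c_j)$ be a most frequent value of $(|Q|,|Q\cap D_1|,\dots,|Q\cap D_j|)$. Let $\mathcal A$ be the family of sets with this value, so that $|\mathcal A|\ge2^m/n^{j+1}$. Let $\Phi$ consist of

$$\mathrm{COUNT}[D_l]\ge c_l\quad\text{and}\quad\mathrm{COUNT}[P\setminus D_l]\ge c-c_l\qquad(1\le l\le j).$$

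The resulting rules are in $\mathcal L_{\rm count}$. A set of cardinality $c$ satisfies $\Phi$ exactly if it belongs to $\mathcal A$. If all members of $\mathcal F\in\mathcal S$ satisfy $\Phi$, then $\mathcal F\cap\mathcal A$ is thus a slice on which the vector is constant. It has at most $2^u\le2^un^{j+1}2^{-m}|\mathcal A|$ members, and $u+(j+1)\log n=O(\sqrt{n\log n})$. ∎

### Proof of Lemma 6

The *skeleton* of a rule with one head atom is obtained by deleting its aggregates and shortening each nonempty string of negations to one or two, preserving parity. There are at most $3n\cdot8^{3n}\le2^{10n}$ skeletons over $W$.

For a skeleton $\sigma$ and $Y\subseteq X\setminus C_0$, let $\mathcal F(\sigma,Y)$ consist of the sets $Q\subseteq P$ for which there are an admissible $M$ and $J\subsetneq I_Q$ such that

$$M\cap V=I_Q,\qquad M\setminus C_0=Y,\qquad N(M,J)\text{ breaks }\sigma.$$

There are at most $2^{12n}$ such families. Apply Lemma 5 to obtain $\Phi$ and $\mathcal A$, and let $r_i$ be $h\leftarrow S_i,\Phi$.

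Call $(\sigma,Y)$ *used* if $\sigma$ is the skeleton of a rule $\rho$ in some $tr(r_i)$, the head of $\rho$ is in $C_0$, and the aggregates of $\rho$ are true in $Y$. By stratification, the domains of these aggregates lie in $X\setminus C_0$. With $\ell=|X\setminus C_0|$, at most $qs2^\ell$ pairs are used.

Let $(\sigma,Y)$ be used because of $\rho\in tr(r_i)$, and let $Q\in\mathcal F(\sigma,Y)$ because of $M$ and $J$. The aggregates of $\rho$ are true in $M$, so $N(M,J)$ breaks $\rho$. By Lemma 2, $r_i$ is not idle in $I_Q$, that is, $Q$ satisfies $\Phi$. So the bound of Lemma 5 applies to the family of every used pair.

These families cover $\mathcal A$. Indeed, apply Lemma 3 to any $Q\in\mathcal A$. Since $q>k$, some $\rho_i$ has its head in $C_0$. Its skeleton and $M\setminus C_0$ form a used pair whose family contains $Q$.

It follows that $1\le qs2^\ell2^{O(\eta)-m}$, and hence $\ell\ge n-\log s-O(\eta)$. ∎

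### Proof of Theorem 2

Let $\delta=\varepsilon/10$. Choose $\gamma\in(0,1)$ such that $\sum_{j\le\gamma n}\binom nj\le2^{\delta n/4}$ for all large $n$. Put

$$c=\delta\gamma/2,\qquad s=\lfloor2^{cn}\rfloor,\qquad d=\lfloor\gamma n\rfloor,\qquad g=\lfloor\delta n\rfloor.$$

Split $V$ into the selectors of Section 3.1, atoms $h,h_1,\dots,h_g$, and a set $P$ of $m\ge(1-2\delta)n$ atoms. Again $I_Q=Q\cup(V\setminus P)$. Let $W$ consist of $V$ and $2n$ further atoms. The program is

$$\Pi=\{h_j\leftarrow\mathrm{COUNT}[D_j]\ge0\mid j\le g\}\cup\{h\leftarrow S_i,A_i\mid i\le q\},$$

where the sets $D_j\subseteq P$ and the aggregates $A_i$, with domain $P$, are chosen as follows.

*Choice of the sets.* Independent uniform sets $D_j$ have the following properties with probability tending to 1.

- (a) Every $p\in P$ belongs to at least $(1-\delta)g/2$ of them.
- (b) Every $K\subseteq P$ with $1\le|K|\le d$ is contained in at most $(1+\delta)g/(2|K|)$ of them.

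Property (a), and property (b) for $|K|\le20$, follow from Hoeffding's inequality and a union bound over polynomially many events, because $2^{-|K|}\le1/(2|K|)$.

A larger $K$ violating (b) is contained in $\lceil g/(2|K|)\rceil\le g/40$ of the sets. For fixed $K$ and fixed indices, this has probability at most $2^{-g/2}$. There are at most $2^{\delta n/4}$ choices of $K$ and at most $2^{0.17g}$ sets of at most $g/40$ indices. The product of these three numbers tends to 0.

*Choice of the aggregates.* A *description* consists of a set $C\subseteq W$, a list of $s$ skeletons over $W$, and $s$ subsets of $W$ with distinct intersections with $P$. For each of these subsets $M$, take the rules $H(\sigma)\leftarrow B^+(\sigma)\cap C$ for the listed skeletons $\sigma$ with $M\models B(\sigma)$. The description predicts that $A_i(M\cap P)$ is true exactly if these rules derive $h$ from $(M\cap P)\cup S_i$.

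There are at most $2^{3n+10ns+3ns}\le2^{14ns}$ descriptions. For independent uniform Boolean functions $A_i$, all predictions of a given description are correct with probability $2^{-qs}\le2^{-16ns}$. Fix aggregates for which every description makes a wrong prediction.

Now let $\Gamma$ be a disjunction-free replacement for $\Pi$ with at most $s$ rules and a set $X$ of at most $2n$ auxiliary atoms. After renaming, $X\subseteq W$. It suffices to show $|X|>(2-\varepsilon)n$.

*Step 1: reduction to Horn programs.* Let $C$ be the component containing $V$ in $\Gamma\cup\{x\leftarrow y\mid x,y\in V\}$. Rules with heads in $C$ aggregate only over $X\setminus C$.

Fix $Q\subseteq P$, and write $I=I_Q$. This is a G-stable model of $\Pi\cup I$. So $\Gamma\cup I$ has a unique F-stable model $M=M_Q$ with $M\cap V=I$. Let $\Gamma_Q$ contain $a\leftarrow B^+(\rho)\cap C$ for each $\rho\in\Gamma$ with head $a\in C$ and body true in $M$. Note that $M\cap C$ is a model of $\Gamma_Q$.

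We claim that $J\subsetneq I$ satisfies $G(\Pi,I)$ exactly if $J=N\cap V$ for a model $N\subseteq M\cap C$ of $\Gamma_Q$. Let $R=J\cup\{x\leftarrow y\mid x,y\in I\setminus J\}$. The only subsets of $I$ satisfying $R$ are $J$ and $I$.

If $J\models G(\Pi,I)$, then $I$ is not G-stable for $\Pi\cup R$. So $M$ is a model of $\Gamma\cup R$ that is not F-stable. Lemma 1 gives a model $N'\subsetneq M$ of the reduct that differs from $M$ within one component. It cannot contain $I$, because $M$ is F-stable for $\Gamma\cup I$. Hence $N'\cap V=J$ and $M\setminus N'\subseteq C$. Then $N'\cap C$ is a model of $\Gamma_Q$.

Conversely, given $N$, the set $N\cup(M\setminus C)$ satisfies $F(\Gamma\cup R,M)$. So $M$ is not F-stable for $\Gamma\cup R$. Any F-stable model of $\Gamma\cup R$ whose intersection with $V$ is $I$ would be F-stable for $\Gamma\cup I$, and hence equal to $M$. Thus $I$ is not G-stable for $\Pi\cup R$, which means $J\models G(\Pi,I)$. This proves the claim.

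For $E\subseteq I$, let $cl_Q(E)$ be the least model of $\Gamma_Q\cup E$. The claim gives

$$cl_Q(E)\cap V=\text{the least model of }G(\Pi,I_Q)\cup E.\tag{6}$$

*Step 2: atoms outside $C$.* Suppose that $|X\setminus C|\le m-\log s$. Then $s$ distinct sets $Q$ have the same $Y=M_Q\setminus C$. Form a description from $C$, these sets $M_Q$, and the skeletons of the rules of $\Gamma$ whose heads are in $C$ and whose aggregates are true in $Y$. Pad the list with $h\leftarrow h$.

Up to this tautology, the rules obtained for $M_Q$ are those of $\Gamma_Q$. By (6), $h\in cl_Q(Q\cup S_i)$ exactly if $A_i(Q)$ is true. So all predictions are correct, a contradiction. Hence

$$|X\setminus C|>m-cn\ge(1-3\delta)n.$$

*Step 3: atoms inside $C$.* Put each atom of $P$ into $Q$ independently with probability $1-\delta$. The probability that some rule of $\Gamma$ has more than $d$ atoms of $P$ in its positive body, all in $Q$, is at most $s(1-\delta)^d$. This tends to 0. So we can fix $Q$ with $|Q|\ge(1-4\delta)n$ such that every body in $\Gamma_Q$ has at most $d$ atoms of $P$.

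For $a\in C$, let $K_a=\{p\in Q\mid a\notin cl_Q(Q\setminus\{p\})\}$. For each $j$, fix a derivation of $h_j$ from $Q\cap D_j$ in $\Gamma_Q$, in which each step derives a new atom by one rule. By (6), such a derivation exists, and each derived atom $a$ belongs to

$$U=(X\cap C)\cup\{h_1,\dots,h_g\}.$$

By monotonicity of $cl_Q$, each such atom also satisfies $K_a\subseteq D_j$.

Let $p\in Q\cap D_j$. By (6), $h_j\notin cl_Q(Q\setminus\{p\})$. Charge the pair $(j,p)$ to the first derived atom $a$ outside $cl_Q(Q\setminus\{p\})$. Then $p\in K_a$. The rule deriving $a$ has a body atom outside this closure. That atom was not derived earlier, so it belongs to $Q\cap D_j$ and must be $p$.

Thus $a$ receives at most $\min(d,|K_a|)$ charges from each $j$, and only from indices $j$ with $K_a\subseteq D_j$. By (b), applied to a subset of $K_a$ of that size, $a$ receives at most $(1+\delta)g/2$ charges in total. By (a), there are at least $|Q|(1-\delta)g/2$ charges. Therefore

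$$|X\cap C|=|U|-g\ge\frac{1-\delta}{1+\delta}\,|Q|-g\ge(1-7\delta)n.$$

Steps 2 and 3 give $|X|>(2-10\delta)n=(2-\varepsilon)n$. ∎

## Appendix B: Proofs of Section 4

### Proof of Theorem 3

Let $r$ contain aggregates, let $D=\mathit{dom}(r)$, and let $J\subseteq I$. Only the copy of $r$ with $c=|I\cap D|$ can have a body true in $I$, and it does exactly if $I\models B(r)$. Hence $\Pi$ and $\mathit{cvx}(\Pi)$ have the same models.

If this body is true in $I$, then $J$ satisfies the merged aggregate exactly if $J\cap D=I\cap D$. This is the condition that replaces the aggregates in the G-reduct. So $J\models F(\mathit{cvx}(\Pi),I)$ exactly if $J\models G(\Pi,I)$, which proves faithfulness.

The subsets of $D$ that satisfy a merged aggregate have equal cardinality, so the aggregate is convex. Each rule has at most $n+1$ copies, none larger than the original. The other properties are immediate from Definition 4. ∎

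### Proof of Theorem 4

The constraints in item 1 make every $p'$ true. For $I\subseteq V$ and $M=I\cup\{p'\mid p\in Z\}$, only the copy of $r$ with $E=H(r)\cap I$ can have a body true in $M$. It does exactly if $I\models B(r)$, and its head is true exactly if $E\ne\emptyset$. So the models of $\mathit{one}(\Pi)$ are these sets $M$ with $I\models\Pi$.

A set $N\subseteq M$ satisfies the reduct of item 1 exactly if it contains $I\cap Z$ and $\{p'\mid p\in Z\setminus I\}$. The map

$$N\mapsto J=\{p\in I\mid p^*\in N\}$$

is a bijection from these sets onto the subsets of $I$, and it sends $M$ to $I$. Aggregates have the same values in $N$ as in $I$.

For a rule $r$ with $I\models B(r)$, the body of its surviving copy in the reduct is therefore true in $N$ exactly if $B^+(r)\cup(I\cap \mathit{dom}(r))\subseteq J$. Its head is true in $N$ exactly if $H(r)$ meets $J$. Hence $N\models F(\mathit{one}(\Pi),M)$ exactly if $J\models G(\Pi,I)$, which proves faithfulness.

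An atom $p\in Z$ heads only the rule $p\leftarrow{\sim\sim}p$, so aggregates are stratified. Modularity is immediate, and heads do not grow. Item 1 has size $5|Z|$, and each rule $r$ has at most $2^e$ copies of size at most $2\|r\|$. ∎

### Proof of Theorem 5

Fix $Y\subseteq V$ with $|Y|=t$, and let $Z=V\setminus Y$. Replace each rule $r$ by one copy for each $E\subseteq Y\cap \mathit{dom}(r)$. Add to its body the atoms of $E$ and the literals ${\sim}p$ for $p\in(Y\cap \mathit{dom}(r))\setminus E$. Fix the atoms of $Y$ to these values in all its aggregates, and remove them from the domains.

For any $I$, only the copy with $E=I\cap Y\cap \mathit{dom}(r)$ can have a true body. It does exactly if $r$ does, and it has the same G-reduct as $r$. So G-stable models are preserved. Aggregate-free rules are unchanged, and all aggregate domains now lie in $Z$.

Applying $\mathit{one}$ with this $Z$ proves the second statement. For the first, apply *str* and introduce $p'$ and $p''$ only for atoms of $Z$. The omitted atoms would occur only in their five defining rules, which extend each stable model in exactly one way. Faithfulness is therefore retained, as also observed by Alviano and Leone (2015, Section 4.1). ∎
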